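# Sharp Iteration Complexity of SGD under Hölder Smoothness and the Polyak–Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Liu (2021) show that stochastic gradient descent (SGD) reaches excess risk $\tilde O(1/n)$ after $T\asymp n^{2/\alpha}$ iterations when the loss has an $\alpha$-Hölder gradient and the empirical risk satisfies the Polyak–Łojasiewicz (PL) condition. We ask how many of these iterations are needed. For every $\alpha\in(0,1)$ the answer is $\Theta(n^{1/\alpha})$. Their algorithm, unchanged, has optimization error $O(T^{-2\alpha/(1+\alpha)})$ and excess risk $O(1/n+T^{-\alpha})$ with high probability. No non-increasing step size sequence improves this optimization rate or this iteration count. We also determine the worst-case excess risk for every iteration budget. One consequence is that full-batch gradient descent reaches the statistical rate with polynomially fewer gradient evaluations than SGD.

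**Keywords:** Learning rate, stochastic gradient descent, Hölder smoothness, Polyak–Łojasiewicz condition, lower bound

## 1. Introduction

### 1.1 Background

Consider minimizing a population risk $F(w)=\mathbb E_{z\sim\rho}f(w;z)$ over $\mathbb R^d$, given an i.i.d. sample $S=(z_1,\dots,z_n)$ with empirical risk $F_S(w)=\frac1n\sum_i f(w;z_i)$. Write $F^*=\inf F$ and $F_S^*=\inf F_S$. Multi-pass SGD draws independent uniform indices $j_t\in[n]$ and iterates
$$w_{t+1}=w_t-\eta_t\nabla f(w_t;z_{j_t}).\tag{1}$$
Under the PL condition with parameter $2\mu$, the usual step sizes are
$$\eta_t=\frac{2}{\mu(t+t_0)}.\tag{2}$$

For nonconvex losses with $\alpha$-Hölder gradients, Theorem 19 of Li and Liu (2021) gives a fast learning rate after $n^{2/\alpha}$ iterations. This count comes from an optimization error of order $T^{-\alpha}$ and a stability argument that takes its square root. At $\alpha=1/2$ it amounts to $n^3$ passes over the data. This raises a question: how much of that cost belongs to SGD, and how much to the analysis?

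### 1.2 Main Contributions

Firstly, we improve both steps of the analysis. The table omits logarithms from the earlier bounds.

| | Li and Liu (2021) | This paper |
|---|---|---|
| Optimization error | $T^{-\alpha}$ | $T^{-2\alpha/(1+\alpha)}$ |
| Excess risk | $1/n+T^{-\alpha/2}$ | $1/n+\min\{e^{T/n}T^{-2\alpha/(1+\alpha)},\,T^{-\alpha}\}$ |
| Iterations for risk $1/n$ | $n^{2/\alpha}$ | $n^{1/\alpha}$ |

Secondly, we prove that the last column is sharp, up to replacing $e^{T/n}$ by $e^{(1-\zeta)T/n}$ for an arbitrary $\zeta>0$. Its first and last rows are sharp up to constants for all non-increasing step sizes. The hard loss is a strongly convex loss plus a nonconvex regularizer that does not depend on the data.

**Organization of the paper.** Section 2 reviews related work and Section 3 lists the assumptions. Sections 4 and 5 state the upper and lower bounds, which are proved in Sections 6 and 7. Section 8 concludes.

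## 2. Related Work

### 2.1 Optimization Error

For smooth PL objectives, SGD converges at rate $1/T$ in expectation (Karimi et al., 2016) and with high probability (Madden et al., 2024). For Hölder gradients, the best rate we know of is $T^{-\alpha}$ (Lei et al., 2019; Li and Liu, 2021). Our improvement combines two classical devices: grouping iterations into blocks (Bertsekas and Tsitsiklis, 2000), and treating a Hölder gradient as Lipschitz up to an additive error (Devolder et al., 2014).

Masiha et al. (2026) prove an $\Omega(\beta\sigma^2/(\mu^2\epsilon))$ oracle lower bound for accuracy $\epsilon$ on $\beta$-smooth PL objectives. Formally substituting $\beta=\epsilon^{-(1-\alpha)/(2\alpha)}$ gives our optimization exponent. Their model allows any unbiased oracle of variance $\sigma^2$. Here the noise must come from Hölder smooth losses whose empirical risks are all PL.

### 2.2 Generalization

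Charles and Papailiopoulos (2018) and Lei and Ying (2021) derive stability from the PL condition. Klochkov and Zhivotovskiy (2021) obtain fast high probability rates from stability, building on a moment inequality of Bousquet et al. (2020). Nguyen-Cung and Nguyen (2026a) remove the logarithm from that inequality. The faster rates of Zhu et al. (2024) and Nguyen-Cung and Nguyen (2026b) rest on stability in gradients and a population PL condition, neither of which we assume.

For nonsmooth convex losses, Vansover-Hager et al. (2025) show that SGD with replacement can overfit after $O(n\log n)$ steps. We borrow from this line of work (Shalev-Shwartz et al., 2009; Amir et al., 2021; Livni, 2024) the idea of recording the sample in the iterate and then moving in a direction that only unseen examples penalize. Our additional difficulty is that the PL condition pulls the iterate toward empirical minimizers, which all generalize.

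## 3. Assumptions

Throughout, $\alpha\in(0,1)$, $\nu=\frac{1-\alpha}{1+\alpha}$ and $n\ge2$. We assume that $f\ge0$, that $f(w_1;z)\le B$, and that $F$ has a minimizer $w^*$.

**Assumption 1 (Hölder Smoothness)** With $\omega(u)=P\max\{u^\alpha,u\}$, for all $w,w',z$,
$$\|\nabla f(w;z)-\nabla f(w';z)\|\le\omega(\|w-w'\|).$$

**Assumption 2 (Bounded Gradient Differences)** For all $w,z,z'$, $\|\nabla f(w;z)-\nabla f(w;z')\|\le L$.

**Assumption 3 (Polyak–Łojasiewicz)** For every sample $S$ of size $n$ and every $w$,
$$F_S(w)-F_S^*\le\frac1{4\mu}\|\nabla F_S(w)\|^2.$$

**Remark 1** Since (1) has no projection, we state the assumptions on $\mathbb R^d$. Assumptions 1 and 2 weaken the Hölder and Lipschitz conditions of Li and Liu (2021) so that quadratic growth at infinity is allowed. Their projection condition (Assumption 9 there) is not used. Unless stated otherwise, constants $c,C>0$ depend only on $\alpha,P,L,B,\mu,t_0$. They never depend on $d$, $n$ or $T$.

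## 4. Upper Bound Scenario

### 4.1 Stochastic Gradient Descent

Our first theorem concerns the optimization error.

**Theorem 2** Suppose Assumptions 1–3 hold, and run (1) with step sizes (2), where $t_0\ge1$. For every $S$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
$$F_S(w_{T+1})-F_S^*=O\Big(T^{-\frac{2\alpha}{1+\alpha}}+\frac{\log(1/\delta)}T\Big).$$

**Remark 3** Lei et al. (2019) and Lemma 43 of Li and Liu (2021) allow more general noise, but obtain only $T^{-\alpha}$ even when the noise is bounded. They charge $\eta^{1+\alpha}$ to every step. Over $b$ steps the noise moves the iterate by about $\eta\sqrt b$, and we charge only $(\eta\sqrt b)^{1+\alpha}$ to the whole block.

The second theorem concerns the excess risk.

**Theorem 4** Under the conditions of Theorem 2:

(a) With probability at least $1-\delta$,
$$F(w_{T+1})-F^*=O\big((n^{-1}+T^{-\alpha})\log(2/\delta)\big).$$

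(b) In expectation,
$$\mathbb EF(w_{T+1})-F^*=O\Big(\frac1n+\min\big\{e^{T/n}T^{-\frac{2\alpha}{1+\alpha}},\,T^{-\alpha}\big\}\Big).$$

**Remark 5** Taking $T\asymp n^{1/\alpha}$ gives the rate $O(\log(2/\delta)/n)$. Compared with Theorems 13 and 19 of Li and Liu (2021), the iteration count is replaced by its square root and the factor $\log n$ disappears.

### 4.2 Full-Batch Gradient Descent

**Theorem 6** Suppose Assumptions 1–3 hold. Gradient descent on $F_S$ with step size $n^{-\nu/\alpha}/(72P)$ has excess risk $O(\log(2/\delta)/n)$, with probability at least $1-\delta$, after $O(n^{1/\alpha-\nu}\log n)$ evaluations of individual gradients.

**Remark 7** By Theorem 8 below, this is cheaper than SGD by a factor of order $n^\nu/\log n$. At $\alpha=1/2$ the costs are $n^{5/3}\log n$ and $n^2$. The usual ordering of the two methods (Bottou and Bousquet, 2007) is therefore reversed on this class.

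## 5. Lower Bound Scenario

In this section we fix $P,L,B\ge C_\alpha\mu$, where $C_\alpha$ is large and depends only on $\alpha$. A *problem* is a loss, a distribution and an initial point satisfying Section 3 with these constants. It may depend on $n$, $T$ and the step sizes.

**Theorem 8** Let $1/(2P)\ge\eta_1\ge\dots\ge\eta_T\ge0$ be any deterministic step sizes.

(a) If $n$ is large and $T\le n^{1/\alpha}$, some problem has $F_S(w_{T+1})-F_S^*\ge cT^{-\frac{2\alpha}{1+\alpha}}$ with probability at least $0.9$.

(b) For all $n$ and $T$, some problem has
$$\mathbb EF(w_{T+1})-F^*\ge c\Big(\frac1n+\min\big\{\min(T,n)^{-\frac{2\alpha}{1+\alpha}},\,T^{-\alpha}\big\}\Big).$$

**Remark 9** By Theorem 4(b), the bound in (b) is attained by (2), either stopped after $\min(T,n)$ steps or run to the end. It is therefore the optimal worst-case risk over these step sizes. Excess risk $O(1/n)$ requires $T=\Omega(n^{1/\alpha})$. Moreover, every budget between $n$ and $n^{2/(1+\alpha)}$ gives the same order of risk as a single epoch.

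The last theorem describes the schedule (2) itself.

**Theorem 10** Use (2) with $t_0\ge4P/\mu$, and fix $\zeta\in(0,1)$. There is $c_\zeta>0$ such that for all $n$ and $T$, some problem has
$$\mathbb EF(w_{T+1})-F^*\ge c_\zeta\Big(\frac1n+\min\big\{e^{(1-\zeta)T/n}T^{-\frac{2\alpha}{1+\alpha}},\,T^{-\alpha}\big\}\Big).$$

**Remark 11** Take the problem given for $T=\lceil2n\log n\rceil$ and $\zeta=1/2$. On this one problem, the expected excess risk is:

- $O(n^{-2\alpha/(1+\alpha)})$ after one epoch;
- $\Omega((n\log n)^{-\alpha})$ after $2\log n$ epochs;
- $O(1/n)$ after $n^{1/\alpha}$ steps.

This is an epoch-wise double descent (Nakkiran et al., 2020) of polynomial height. The suggestion in Remark 33 of Li and Liu (2021), that longer training always helps for smooth PL problems, thus fails for every $\alpha<1$. The hard problems have unique minimizers and a PL population risk. They are Lipschitz and $\alpha$-Hölder smooth on a ball of constant radius containing all iterates.

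## 6. Proofs of Upper Bound Scenario

Write $\Delta(w)=F_S(w)-F_S^*$ and $\Delta_t=\Delta(w_t)$. Minimizers are always chosen measurably. By Assumption 1, the first-order Taylor error of $f$, $F_S$ or $F$ at distance $u$ is at most $u\,\omega(u)$.

### 6.1 Basic Lemma

**Lemma 12** The set $W_S=\arg\min F_S$ is nonempty, and
$$\operatorname{dist}(w,W_S)\le\sqrt{\Delta(w)/\mu}\le\|\nabla F_S(w)\|/(2\mu).\tag3$$
Moreover, with $\Gamma=\sup_{v\in W_S}F(v)-F^*$,
$$F(w)-F^*\le2\Gamma+C\big(\Delta(w)^{\frac{1+\alpha}2}+\Delta(w)\big).\tag4$$

**Proof** Inequality (3) is standard. For $0<c<\sqrt\mu$, let $v$ minimize $\sqrt{\Delta(v)}+c\|v-w\|$. Since $\|\nabla\sqrt\Delta\|\ge\sqrt\mu$ wherever $\Delta>0$, we have $\Delta(v)=0$. Hence $c\|v-w\|\le\sqrt{\Delta(w)}$, and we let $c\uparrow\sqrt\mu$.

Now let $v\in W_S$ be nearest to $w$, at distance $u$. Expanding at $v$ gives $F(w)+F(2v-w)\le2F(v)+2u\,\omega(u)$. Using $F(2v-w)\ge F^*$ and (3) gives (4). ∎

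### 6.2 Stability Bound

**Lemma 13** For $q\ge2$, $\|\Gamma\|_{L_q}\le Cq/n$.

**Proof** Let $S^{i,z}$ be $S$ with $z_i$ replaced by $z$. Any $w\in W_S$ has $\|\nabla F_{S^{i,z}}(w)\|\le L/n$, so
$$0\le F_S^*+\frac{f(w;z)-f(w;z_i)}n-F^*_{S^{i,z}}\le\frac{L^2}{4\mu n^2},\qquad \operatorname{dist}(w,W_{S^{i,z}})\le\frac L{2\mu n}.\tag5$$
For $w,w'\in W_S$, put $D(z)=f(w;z)-f(w';z)$. By (5), $|D(z)-D(z_i)|\le L^2/(4\mu n)$ for every $i$. Since $\sum_iD(z_i)=0$,
$$\sup_z|f(w;z)-f(w';z)|\le L^2/(4\mu n).\tag6$$

Let $\hat w_S\in W_S$ be nearest to $w^*$. The function $\bar f(w;z)=F(w)-f(w;z)$ is $L$-Lipschitz in $w$. Put $k_S(z)=\bar f(\hat w_S;z)-\bar f(w^*;z)$. By (5) and (6), replacing one example changes $k_S(z)$ by at most $\epsilon=L^2/(\mu n)$. By (6) and $F_S(\hat w_S)\le F_S(w^*)$,
$$0\le\Gamma\le\epsilon+\frac1n\sum_ik_S(z_i).$$

Following Bousquet et al. (2020), set $g_i=\mathbb E_{z'}k_{S^{i,z'}}(z_i)$, which is within $\epsilon$ of $k_S(z_i)$. It has mean zero given $(z_j)_{j\ne i}$, and it changes by at most $\epsilon$ when some $z_j$ with $j\ne i$ changes. By (3) and $\nabla F(w^*)=0$,
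$$|\mathbb E[g_i\mid z_i]|\le L\,\mathbb E\|\hat w_S-w^*\|\le L^2/(2\mu\sqrt n).$$
Lemma 20 now gives the claim. ∎

The next lemma is a weighted form of the replacement argument of Lei and Ying (2021).

**Lemma 14** For $1\le k\le n$, $\ \mathbb E\inf_w\frac1k\sum_{i\le k}f(w;z_i)\ge F^*-\frac{L^2}{2\mu k}$.

**Proof** Let $(np_i)_{i\le k}$ be the counts of $n$ independent uniform draws from $[k]$. Then $\Phi=\sum_ip_if(\cdot\,;z_i)$ is the empirical risk of a sample of size $n$. Let $\hat w$ minimize it, and obtain $\Phi^i$ by replacing $z_i$ with an independent copy.

Assumption 3 gives $\Phi^i(\hat w)-\min\Phi^i\le p_i^2L^2/(4\mu)$. Given $p$, the minima of $\Phi^i$ and $\Phi$ have equal expectation, so
$$p_i\,\mathbb E[F(\hat w)-f(\hat w;z_i)\mid p]\le p_i^2L^2/(4\mu).$$
Summing and using $\mathbb E\sum_ip_i^2\le2/k$ gives $\mathbb E\min\Phi\ge F^*-L^2/(2\mu k)$. Finally, $\mathbb E_p\min\Phi\le\inf\mathbb E_p\Phi$. ∎

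### 6.3 Optimization Error

**Lemma 15** Let $w_{t+1}=w_t-\eta_t(\nabla F_S(w_t)+\xi_t)$ for $s\le t<s+b$. With sums over this block, put
$$H=\sum\eta_t,\qquad \Xi=\sum\eta_t\xi_t,\qquad M=\max_k\Big\|\sum_{t\le k}\eta_t\xi_t\Big\|,\qquad u=\nabla F_S(w_s).$$
Let $\ell\in(0,1]$ and $\beta=P\ell^{\alpha-1}$. If $\beta H\le1/72$, then
$$\Delta_{s+b}\le\Delta_s-\tfrac34H\|u\|^2-\langle u,\Xi\rangle+18\beta(\ell^2+M^2).$$

**Proof** We have $\omega(D)\le\beta(\ell+D)$ for all $D\ge0$. Put $X=\ell+\max_{s\le t\le s+b}\|w_t-w_s\|$ and $Y=H\|u\|+\ell+M$. Every $\nabla F_S(w_t)$ in the block is within $\beta X$ of $u$. Hence $X\le Y+\beta HX$, so $X\le2Y$. Expanding at $w_s$,
$$\Delta_{s+b}-\Delta_s\le-H\|u\|^2-\langle u,\Xi\rangle+H\|u\|\beta X+\beta X^2.$$
The last two terms sum to at most $6\beta Y^2\le18\beta(H^2\|u\|^2+\ell^2+M^2)$, and $18\beta H\le1/4$. ∎

### 6.4 Proof of Theorem 2

Let $c_1=\min\{1,\mu/(144P)\}$. A block starting at $s$ is given length $b=\lfloor c_1\tau^{1-\nu}\rfloor$, where $\tau=s+t_0$. The first block starts as soon as $b\ge1$, and the last is cut at $T$. Only $O(1)$ steps precede the first block. Nonnegativity gives $\|\nabla f(w_1;z)\|\le B+P$, and gradients grow at most linearly, so $\Delta_t=O(1)$ up to the start of that block.

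Fix a block and condition on the past. Put $\tau'=\tau+b\le2\tau$ and $\ell=\tau^{-1/(1+\alpha)}$. Then $\beta=P\tau^\nu$, $\beta H\le1/72$ and $\beta\ell^2=P/\tau$.

The $\xi_t$ are martingale differences of norm at most $L$. Put
$$V=L^2\sum\eta_t^2\le\frac{2L^2H}{\mu\tau},\qquad\lambda=\frac{\mu}{16L^2}.$$
Then $\lambda\tau'V\le H/4$ and $36\lambda\tau'\beta\le1/(4V)$. Cauchy–Schwarz, Hoeffding's lemma and Lemma 19 give
$$\mathbb E\exp\big(\lambda\tau'(-\langle u,\Xi\rangle+18\beta M^2)\big)\le\sqrt3\,e^{(\lambda\tau')^2V\|u\|^2}\le\sqrt3\,e^{\lambda\tau'H\|u\|^2/4}.$$
By Lemma 15 and Assumption 3, the conditional expectation of $e^{\lambda\tau'\Delta_{s+b}}$ is at most $Ce^{\lambda\tau'(1-2\mu H)\Delta_s}$. Since $H\ge\frac2\mu\log(\tau'/\tau)$, we have $1-2\mu H\le(\tau/\tau')^2$.

Set $A_t=\log\mathbb Ee^{\lambda(t+t_0)\Delta_t}$. Jensen's inequality gives
$$\tau'A_{s+b}\le\tau A_s+C\tau'.$$
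Every uncut block has $\tau'\le Cb\tau^\nu$. Summing over blocks yields $A_{T+1}\le CT^\nu$. Markov's inequality completes the proof, since $1-\nu=\frac{2\alpha}{1+\alpha}$. ∎

### 6.5 Proof of Theorem 4

Part (a) follows from (4), Theorem 2 and Lemma 13 with $q\asymp\log(2/\delta)$. Integrating its tail gives
$$\|F(w_{T+1})-F^*\|_{L_2}\le C(n^{-1}+T^{-\alpha}).\tag7$$
This proves (b) unless the minimum is attained by its first entry. In that case $e^{T/n}\le T$, so $T=O(n\log n)$.

Condition on the index sequence $j$, and let $m$ be the number of indices never drawn. Write $R_j=\mathbb E_SF(w_{T+1})-F^*$. The undrawn examples are independent of $w_{T+1}$, and Lemma 14 applies to the others. Thus
$$F^*+\frac mnR_j-\frac{L^2}{2\mu n}\le\mathbb E_SF_S(w_{T+1})\le F^*+\mathbb E_S\Delta_{T+1},\tag8$$
where the last step uses $\mathbb EF_S^*\le F^*$.

Let $\bar m=\mathbb Em=n(1-1/n)^T$. The events that distinct indices are missed are negatively correlated, so Chebyshev's inequality gives $\Pr(m<\bar m/2)\le4/\bar m$. Use (8) when $m\ge\bar m/2$, and use (7) with Cauchy–Schwarz otherwise. Since $\bar m^{-1/2}\le\sqrt n/\bar m$,
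$$\mathbb ER_j\le\frac{Cn}{\bar m}\Big(T^{-\frac{2\alpha}{1+\alpha}}+\frac1n+\frac{T^{-\alpha}}{\sqrt n}\Big).$$
The last term in parentheses is at most $T^{-2\alpha}+1/n$. For $T=O(n\log n)$ we have $n/\bar m\le Ce^{T/n}$ and $1/n\le CT^{-2\alpha/(1+\alpha)}$. This proves (b). ∎

### 6.6 Proof of Theorem 6

Apply Lemma 15 with $b=1$, $\xi_t=0$ and $\ell=n^{-1/(\alpha(1+\alpha))}$. The step size is $\eta=1/(72\beta)$, so
$$\Delta_{t+1}\le e^{-3\mu\eta}\Delta_t+18P\ell^{1+\alpha}.$$
After $O(n^{\nu/\alpha}\log n)$ steps, $\Delta_t=O(\ell^{2\alpha})=O(n^{-2/(1+\alpha)})$. Now apply (4) and Lemma 13. Each step costs $n$ evaluations, and $1+\nu/\alpha=1/\alpha-\nu$. ∎

## 7. Proofs of Lower Bound Scenario

Multiplying $f$ by a constant and dividing the step sizes by it leaves the iterates unchanged. We may therefore take $\mu=1/32$. The *mass* of a set of steps is the sum of their step sizes.

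### 7.1 Basic Lemma

The first lemma uses the Fourier method of Esseen (1966).

**Lemma 16** Fix $J\ge1$ and let $n$ be large in terms of $J$. Let $e_1,\dots,e_n$ be orthonormal, and let $a\ne0$ satisfy $\max_ia_i^2\le\|a\|^2/J$. For independent uniform $j_i\in[n]$ and any vector $v$,
$$\Pr\Big(\Big\|\sum_ia_ie_{j_i}-v\Big\|\le\frac{\|a\|}{16}\Big)\le2n^{-J/2000}.$$

**Proof** Normalize $\|a\|=1$, and put $X=\sum_ia_ie_{j_i}$ and $\lambda^2=\frac J4\log n$. Let $G$ be a standard Gaussian vector, $G_j=\langle G,e_j\rangle$ and $\varphi(u)=\frac1n\sum_je^{\mathrm iuG_j}$. The probability is at most
$$e^{\lambda^2/512}\,\mathbb Ee^{-\lambda^2\|X-v\|^2/2}=e^{\lambda^2/512}\,\mathbb Ee^{\mathrm i\lambda\langle G,X-v\rangle}\le e^{\lambda^2/512}\,\mathbb E_G\prod_i|\varphi(\lambda a_i)|.$$

Except with probability $2e^{-cn}$, each of $[1,2]$ and $[-2,-1]$ contains at least $n/10$ of the $G_j$. Since $1-\cos y\ge y^2/10$ for $|y|\le4$, every $|u|\le1$ then satisfies
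$$|\varphi(u)|^2=n^{-2}\sum_{j,k}\cos\big(u(G_j-G_k)\big)\le1-u^2/125.$$

At most $\lambda^2$ of the values $u=\lambda a_i$ have $|u|>1$, and all have $u^2\le\frac14\log n$. For each such $u$, Hoeffding's inequality gives $|\varphi(u)|\le e^{-u^2/2}+n^{-1/4}\le e^{-u^2/4}$, except with probability $4e^{-\sqrt n/4}$.

Outside an event of superpolynomially small probability, the product is therefore at most $e^{-\lambda^2/250}$. The claim follows from $\frac1{250}-\frac1{512}>\frac1{500}$. ∎

**Lemma 17** For any deterministic step sizes, some problem has $\mathbb EF(w_{T+1})-F^*\ge1/(4n)$.

**Proof** Take $f(w;z)=\frac12(w-z)^2$, with $z$ uniform on $\{0,2\}$ and $w_1=0$. Then $\mathbb E[w_{T+1}\mid S]=a\bar z$, where $\bar z$ is the sample mean and $a$ is deterministic. Hence $\mathbb E(w_{T+1}-1)^2\ge(1-a)^2+a^2/n\ge1/(2n)$. ∎

**Lemma 18** There are $\bar\eta,\varepsilon_0>0$, depending only on $\alpha$, for which the following holds when $n$ is large. Let $T\le n^{1/\alpha}$, $\bar\eta\ge\eta_1\ge\dots\ge\eta_T\ge0$ and $0<\varepsilon\le\varepsilon_0$. Suppose that
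$$\sum_{t:\,\eta_t<\varepsilon}\eta_t\le\tfrac1{10}.\tag9$$

(i) For some problem, both $\Delta_{T+1}$ and $F(w_{T+1})-F^*$ are at least $c\,\varepsilon^{2\alpha/(1+\alpha)}$ with probability at least $0.9$.

(ii) Suppose also that $\eta_{t_*}\le\varepsilon\le n^{-1/2}$ and $\sum_{t=t_*}^T\eta_t\ge\gamma$, for some $t_*\le T$ and $\gamma\in(0,\frac1{20}]$. Then for some problem, with probability at least $0.9$,
$$F(w_{T+1})-F^*\ge c\min\big\{e^{t_*/n}\varepsilon^{\frac{2\alpha}{1+\alpha}},\,\varepsilon^\alpha\big\}.$$

These problems have $P,L,B$ bounded by absolute constants. The constant $c$ and the threshold on $n$ depend only on $\alpha$ and $\gamma$.

Sections 7.2 and 7.3 prove Lemma 18. There, $C$ denotes absolute constants.

### 7.2 Hard Instance

Let $\theta=1/128$, let $\kappa\le1/64$ be a small absolute constant, and set
$$\ell=(\theta^2\varepsilon/2)^{1/(1+\alpha)},\qquad g=\kappa\ell^\alpha,\qquad N=10n^2.$$
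Choose $\varepsilon_0$ small enough that $\ell\le g/32$ and $\ell^\alpha\le1/4$. Let $z$ be uniform on $[N]$.

The parameter is $w=(x,s,r,m,y)$, where $x,s,m\in\mathbb R^N$, $r\in\mathbb R$, and $y$ has one coordinate $y_A$ for each $A\subseteq[N]$. Write $p=s-x$, and let $\Pi_z$ retain the coordinates $y_A$ with $z\notin A$. Start at $w_1=(0,e_1,g,0,0)$.

For part (ii), define
$$\iota=\frac{\kappa g}{4T},\qquad\sigma=\frac{\iota\eta_{t_*}}{\sqrt N},\qquad\Lambda=\min\{e^{(t_*-1)/n},\,g^{\alpha-1}\},$$
$$K_A=\Big\{m:\ m_i\ge\iota\eta_{t_*}\ (i\in A),\ \ m_i=0\ (i\notin A),\ \ \sum_im_i=\iota\sum_{t<t_*}\eta_t\Big\}.$$
The nonempty sets $K_A$ are closed, convex and at least $\sigma$ apart. Empty ones are omitted from sums.

Let $h$ be the Huber function, equal to $\frac12\|v\|^2$ for $\|v\|\le1$ and to $\|v\|-\frac12$ otherwise. Let $\psi:\mathbb R\to[0,1]$ be smooth and even, equal to $1$ on $[-\frac14,\frac14]$ and to $0$ outside $(-\frac12,\frac12)$. Put $\chi=1-\psi$. The loss is $f=1+f_0+U_1+U_2$, where
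$$
\begin{aligned}
f_0(w;z)={}&\tfrac12\|x-e_z\|^2+\tfrac12\|p\|^2+\ell^{1+\alpha}h(p/\ell)+\tfrac12r^2\\
&+\tfrac12\|m-\iota e_z\|^2+\tfrac12\|y\|^2+\Lambda g^2h(\Pi_zy/g),\\
U_1(w)={}&-g\ell\,\chi(\|p\|/\ell)\sin\big((r-g)/\ell\big),\\
U_2(w)={}&-\chi\Big(\frac rg\Big)\Big[\psi\Big(\frac{\|m\|}{\kappa g}\Big)\frac{\|m\|^2}2+\kappa g\,\psi\Big(\frac{\|y\|}g\Big)\Big(\ell h\Big(\frac y\ell\Big)+\sigma^2\sum_Ay_A\,\psi\Big(\frac{\operatorname{dist}(m,K_A)}\sigma\Big)\Big)\Big].
\end{aligned}
$$
For part (i), delete $m$, $y$ and all terms involving them.

The idea is as follows. Sampling noise keeps $\|p\|\ge\ell$, where the gradient in $s$ is large enough to satisfy the PL inequality by itself. This allows $U_1$ to cancel the force on $r$. While $r$ is stuck, $m$ records the sample and $y$ grows in a direction that the recorded examples do not penalize.

**Regularity.** At most one summand over $A$ is nonzero at any point. The squared distance to a closed convex set has a $2$-Lipschitz gradient. So $\psi(\operatorname{dist}(m,K_A)/\sigma)$ has a gradient that is bounded by $C/\sigma$ and is $C/\sigma^2$-Lipschitz. The product rule then gives
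$$|U_1|\le g\ell,\qquad\|\nabla U_1\|\le Cg,\qquad|U_2|\le2\kappa g^2,\qquad\|\nabla U_2\|\le C\kappa g,\tag{10}$$
and both gradients are $Cg/\ell$-Lipschitz.

A map that is bounded by $Ca^\alpha$ and is $Ca^{\alpha-1}$-Lipschitz is $\alpha$-Hölder with constant $2C$. Apply this with $a=\ell$ to the gradients of $U_1$, $U_2$ and $\ell^{1+\alpha}h(p/\ell)$, and with $a=g$ to the gradient of the last term of $f_0$. The other terms are quadratic. Thus $f\ge0$, and Assumptions 1 and 2 and the bound $f(w_1;z)\le B$ hold with absolute constants. Since $f$ is a strongly convex quadratic plus a function with bounded gradient, all iterates stay in a ball of constant radius.

**The PL condition.** Let $Q$ be any distribution on $[N]$, and put $F_Q=\mathbb E_Qf$ and $F_0=\mathbb E_Qf_0$. The function $F_0$ is $\frac13$-strongly convex.

- On the support of $U_1$ we have $\|p\|\ge\ell/4$, so $\|\nabla_sF_0\|\ge\ell^\alpha/4$.
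- On the support of $U_2$ we have $|\partial_rF_0|\ge g/4$.

For small $\kappa$, (10) shows that $U=U_1+U_2$ satisfies
$$\|\nabla U\|\le\tfrac12\|\nabla F_0\|,\qquad|U|\le\tfrac12\|\nabla F_0\|^2$$
everywhere. The only stationary point of the coercive function $F_Q$ is therefore the minimizer of $F_0$, where $U=0$. Consequently
$$F_Q-\min F_Q\le2\|\nabla F_0\|^2\le8\|\nabla F_Q\|^2.$$
This gives Assumption 3 with $\mu=1/32$.

Finally, $F_0$ separates over the blocks $(x,s)$, $r$, $m$ and $y$. Hence, by (10), whenever $r\ge3g/4$,
$$F_Q(w)-\min F_Q\ge g^2/8+\Lambda g^2\,\mathbb E_Qh(\Pi_zy/g).\tag{11}$$

### 7.3 Trajectory of SGD

The examples are distinct with probability at least $0.95$. Condition on such a sample.

**Step 1: with probability at least $1-2/n$, $\|p_t\|\ge\ell$ for all $t$ with $\eta_t\ge\varepsilon$.** The pair $v_t=(x_t,s_t)$ obeys
$$v_{t+1}=(I-\eta_t\mathbf M)v_t+\eta_t(e_{z_{j_t}},0)+\eta_t\vartheta_t,\qquad\mathbf M=\begin{pmatrix}2&-1\\-1&1\end{pmatrix},\qquad\|\vartheta_t\|\le2\ell^\alpha.$$
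Since $0\prec\mathbf M\prec3I$, a product of the factors $I-\eta_i\mathbf M$ over steps of mass at most $1/10$ is a contraction within $0.3$ of $I$.

Fix $t$ with $\eta_t\ge\varepsilon$. If $\sum_{i<t}\eta_i\le1/10$, then $\|v_t-v_1\|\le0.45$, so $\|p_t\|\ge1/3>\ell$. Assume from now on that $\sum_{i<t}\eta_i>1/10$. For a window $t-b\le i<t$ of mass $H\le1/10$, unrolling gives
$$\Big\|p_t-v+\sum_ia_ie_{z_{j_i}}\Big\|\le3\ell^\alpha H.\tag{12}$$
Here $v$ is determined before the window, and the $a_i\in[\eta_i/2,3\eta_i/2]$ are deterministic.

Put $V_b=\sum_{i=t-b}^{t-1}\eta_i^2$, $J=18000(1+1/\alpha)$ and $b_1=\lfloor\theta^2\ell^{-2\alpha}\rfloor$. Let $b_0\le b_1$ be the largest window length with mass at most $1/10$. Let $b\le b_0$ be the largest positive integer with $\eta_{t-b}^2\le V_b/J$, or $0$ if there is none. Then $V_{k-1}\le(1-1/J)V_k$ for $b<k\le b_0$. We claim that
$$\theta\sqrt{V_b}\ge\ell.\tag{13}$$

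*Case $b_0=b_1$.* Since $\varepsilon^2\le V_k\le1$ for $1\le k\le b_0$, we have $b_0-b\le1+2J\log(1/\varepsilon)$. This is at most $b_1/2$ when $\varepsilon_0$ is small. Hence $V_b\ge\varepsilon^2\theta^2\ell^{-2\alpha}/4$, which is (13) by the definition of $\ell$.

*Case $b_0<b_1$.* The window of length $b_0$ has mass at least $1/10-\bar\eta$. The discarded steps have mass at most $\sum_{b<k\le b_0}\sqrt{V_k}\le2J\sqrt{\bar\eta}$. For small $\bar\eta$, the remaining mass is at least $1/20$. Cauchy–Schwarz gives $\theta\sqrt{V_b}\ge\ell^\alpha/20\ge\ell$.

For this window, $\ell^\alpha H\le\ell^\alpha\sqrt{b_1V_b}\le\theta\sqrt{V_b}$. By (12) and (13), $\|p_t\|<\ell$ implies
$$\Big\|\sum_ia_ie_{z_{j_i}}-v\Big\|\le4\theta\sqrt{V_b}\le\|a\|/16.$$
Monotonicity of the steps gives $\max_ia_i^2\le9\|a\|^2/J$. By Lemma 16, this event has probability at most $2n^{-1-1/\alpha}$. A union bound over $t\le T$ completes Step 1. We work on its event from now on.

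**Step 2: $|r_t-g|\le g/4$ for all $t\le T+1$.** If $r=g$ and $\|p\|\ge\ell$, then $\partial_rf=g-g\cos0=0$. So $r$ does not move while $\eta_t\ge\varepsilon$. For $r\in[g/2,3g/2]$ we have $|\partial_rf|\le5g/2$. By (9), the remaining steps move $r$ by at most $g/4$.

Applying (11) to the empirical and population distributions proves Lemma 18(i).

**Step 3: $m$ records the sample.** We claim that $m_t=\iota\sum_{i<t}\eta_ie_{z_{j_i}}$. Let $A=\{z_{j_i}:i<t_*\}$. The claimed vector has norm below $\kappa g/4$, and it lies in $K_A$ when $t=t_*$. At any other time, its coordinate sum places it at distance at least $\sigma$ from every $K_{A'}$. In both cases all cutoffs involving $m$ are locally constant, and $\chi(r_t/g)=1$. Hence $\nabla_mf=-\iota e_z$, and the claim follows by induction.

**Step 4: $y$ overfits.** Put $R=\kappa g/(2\ell)\asymp\varepsilon^{-\nu}$. Since $\Lambda=O(\varepsilon^{-\alpha\nu})$, for large $n$ we have
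$$1+\Lambda\le R,\qquad\varepsilon R\le\tfrac12,\qquad\varepsilon\le\gamma/4.$$
By Step 3, $y_t=0$ for $t\le t_*$, and $y_{t_*+1}=\eta_{t_*}\kappa g\sigma^2e_A$. By induction, for $t>t_*$ we have $y_t=Y_te_A$ with $0\le Y_t\le\kappa g$ and
$$Y_{t+1}=\big(1-\eta_t(1+\Lambda I_t)\big)Y_t+\eta_t\kappa g\min\{Y_t/\ell,1\},\qquad I_t=\mathbf 1[z_{j_t}\notin A].\tag{14}$$
Thus $Y_{t+1}\ge(1+\eta_tR)Y_t$ while $Y_t\le\ell$, and once $Y_t\ge\ell$ it remains so.

Split the steps after $t_*$ into an initial part of mass at least $\gamma/4$ and a final part $\mathcal T$ of mass in $[\gamma/4,\gamma/2]$. Since $\varepsilon\ge\eta_{t_*}\ge\gamma n^{-1/\alpha}$, the value $Y_{t_*+1}$ is at least an inverse polynomial in $n$. Over the initial part, $\prod(1+\eta_tR)\ge e^{R\gamma/8}\ge\exp(cn^{\nu/2})$. Therefore $Y_t\ge\ell$ throughout $\mathcal T$, and (14) gives
$$Y_{T+1}\ge\frac{\kappa\gamma g}4\exp\Big(-2\sum_{t\in\mathcal T}\eta_t(1+\Lambda I_t)\Big).$$

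Given only the sample, $\mathbb EI_t=(1-1/n)^{t_*-1}\le1/\Lambda$. By Markov's inequality, $\sum_{t\in\mathcal T}\eta_t\Lambda I_t\le1$ except with probability $1/40$, and then $Y_{T+1}\ge cg$.

A fresh $z$ lies outside $A$ with probability at least $1/2$. So (11) gives $F(w_{T+1})-F^*\ge c\Lambda g^2$. The total failure probability is at most $\frac1{20}+\frac2n+\frac1{40}\le0.1$. Since $g\asymp\varepsilon^{\alpha/(1+\alpha)}$, this proves Lemma 18(ii). ∎

### 7.4 Proof of Theorem 8

Choose $C_\alpha$ so that the instances above are admissible and $1/(2P)\le\bar\eta$. Part (a) is Lemma 18(i) with $\varepsilon=\min\{\varepsilon_0,1/(10T)\}$.

For (b), Lemma 17 supplies the term $1/n$. It also settles the cases where $n$ is bounded or $T>n^{1/\alpha}$. The choice of $\varepsilon$ just made settles $T\le n$. So let $n<T\le n^{1/\alpha}$.

If (9) holds with $\varepsilon=1/(20n)$, Lemma 18(i) gives risk $\Omega(n^{-2\alpha/(1+\alpha)})$, which suffices.

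Otherwise, let $t_*$ be the largest index with $\sum_{t\ge t_*}\eta_t\ge1/20$. The steps after $t_*$ have mass below $1/20$. So the steps smaller than $1/(20n)$ with index at most $t_*$ have mass above $1/20$. It follows that $t_*>n$ and $\eta_{t_*}<1/(20n)$.

Take $\varepsilon=\max\{\eta_{t_*},1/(20t_*)\}$. By monotonicity, the steps smaller than $\varepsilon$ with index at most $t_*$ have mass at most $1/20$, so (9) holds. Lemma 18(ii) with $\gamma=1/20$ gives risk at least
$$c\min\big\{e^{t_*/n}t_*^{-\frac{2\alpha}{1+\alpha}},\,t_*^{-\alpha}\big\}\ge c\min\big\{n^{-\frac{2\alpha}{1+\alpha}},\,T^{-\alpha}\big\}.\qquad∎$$

### 7.5 Proof of Theorem 10

By Theorem 8, we may assume that $n$ is large and $n<T\le n^{1/\alpha}$. It suffices to treat $\zeta\le10^{-3}$. Now $\eta_t=64/(t+t_0)$. Take $t_*=\lceil(1-\zeta)T\rceil$ and $\varepsilon=\eta_{t_*}\asymp1/T$. The steps after $t_*$ have mass at most $64\zeta/(1-\zeta)\le1/10$, and the steps from $t_*$ onward have mass at least $\zeta$. Lemma 18(ii) with $\gamma=\zeta$, together with Lemma 17, gives the claim. ∎

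## 8. Conclusions

Under Hölder smoothness and the empirical PL condition, SGD with non-increasing step sizes needs $\Theta(n^{1/\alpha})$ iterations to reach excess risk $O(1/n)$. Sampling noise can hold the iterate at distance $T^{-\alpha/(1+\alpha)}$ from the minimizer, and that distance can cost $T^{-\alpha}$ on new data. Our lower bounds use nonconvex losses, monotone step sizes and, for the overfitting part, exponentially large dimension. We leave open the exact complexity for convex losses, for non-monotone or adaptive step sizes, and in low dimension.

## Appendix A: Concentration Inequalities

**Lemma 19 (Pinelis, 1994, Theorem 3.5)** Let $d_t$ be martingale differences in a Hilbert space with $\|d_t\|\le c_t$. Put $V=\sum_tc_t^2$ and $M=\max_k\|\sum_{t\le k}d_t\|$. Then $\Pr(M\ge u)\le2e^{-u^2/(2V)}$. In particular, $\mathbb Ee^{M^2/(4V)}\le3$.

**Lemma 20 (Nguyen-Cung and Nguyen, 2026a, Theorem 1)** Let $g_1,\dots,g_n$ be functions of independent $z_1,\dots,z_n$. Suppose that $\mathbb E[g_i\mid(z_j)_{j\ne i}]=0$, that $|\mathbb E[g_i\mid z_i]|\le M$, and that changing any $z_j$ with $j\ne i$ changes $g_i$ by at most $\epsilon$. Then for $q\ge2$,
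$$\Big\|\sum_ig_i\Big\|_{L_q}\le16qn\epsilon+M\sqrt{2qn}.$$
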